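# A short convergence proof for Tołwiński's algorithm for N-person non-zero-sum differential games

Claude

*Autonomous unpublished manuscript*

The note gives a short, self-contained proof of Tołwiński's theorem that his algorithm for open-loop Nash equilibria drives the gradient of a residual functional to zero. As in the original, the dynamics have at most linear growth and the iterates are assumed to stay in a compact control region. Two continuous derivatives of the data suffice in place of three. His further claim of convergence to a unique minimizer is shown to be false as stated, and is proved under a convexity assumption on the residual functional.

## 1. Introduction

Consider a game on $I=[t_0,t_f]$ in which player $i$ selects a control $u_i(t)\in R^{m_i}$ and pays

$$J_i=\int_I L_i(x,u,t)\,dt+K_i(x(t_f)),\qquad i=1,\dots,N, \tag{1}$$

where $u=(u_1,\dots,u_N)$ takes values in $R^m$ and the state $x(t)\in R^n$ obeys

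$$\dot x=f(x,u,t),\qquad x(t_0)=x_0. \tag{2}$$

At an open-loop Nash equilibrium no player can lower his cost by changing only his own control. At a Stackelberg equilibrium, followers answer the announced controls of the leaders with a Nash equilibrium, and the leaders are in Nash equilibrium given this response [10].

Holt and Mukundan [5] proposed a fixed-point iteration for the Nash necessary conditions. Tołwiński [11] showed that it can cycle, and safeguarded it by steepest descent on the squared residual $J$ of those conditions. His main result [11, Theorem 1], on which his other theorems rest, is that $\nabla J$ tends to zero along the iterates. His proof distinguishes whether finitely or infinitely many Holt–Mukundan steps are accepted. In the first case it invokes a steepest descent theorem from [1], which is applied through a Lipschitz estimate for $\nabla J$. The proof of that estimate is omitted as lengthy, with a pointer to similar arguments in [7].

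I know of no later proof for this algorithm. The closest recent arguments concern optimal control. Feng and Lu [2] and Feng and Zhang [3] derive the gradient formula and control its variation by comparing the adjoint trajectories of two controls. Hale, Wardi, Jaleel and Egerstedt [4] bound the second derivative of the cost along segments.

The proof below never compares the adjoint trajectories that define $\nabla J$, and it needs no variational equation, no external convergence theorem and no counting of steps. One integration by parts identifies the gradient and gives a uniform first-order expansion of $J$. One inequality, valid for both kinds of step, then finishes the argument.

Both tools are classical. The integration by parts is Rozonoer's increment formula [9], which is standard in the analysis of successive approximations (see [6], and [2, Theorem 4]). Comparison with a small fixed gradient step, and the fact that a uniform modulus of continuity can replace a Lipschitz constant, belong to the general theory of descent methods [1, 8]. The contribution here is their combination into a complete short proof of Tołwiński's theorem.

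## 2. Necessary conditions for Nash and Stackelberg equilibria

The conditions of this section concern interior equilibria and serve only to define the functionals to be minimized. Gradients are column vectors.

**(A) Nash equilibrium.** Put $H_i=L_i+p_i\cdot f$. The conditions consist of (2),

$$\dot p_i=-\nabla_xH_i,\qquad p_i(t_f)=\nabla K_i(x(t_f)), \tag{3}$$

and

$$r_i:=\nabla_{u_i}H_i=0,\qquad i=1,\dots,N. \tag{4}$$

**(B) Stackelberg equilibrium, with all $K_i=0$** [10, 11]. Let $i\le N_1$ index the followers and $j>N_1$ the leaders, and put

$$H_j^l=L_j+\lambda_j\cdot f+\sum_{i\le N_1}\big(\beta_{ij}\cdot\nabla_{u_i}H_i-\gamma_{ij}\cdot\nabla_xH_i\big).$$

The conditions consist of (2), equations (3) for the followers,

$$\dot\gamma_{ij}=-\nabla_{p_i}H_j^l,\quad \gamma_{ij}(t_0)=0,\qquad \dot\lambda_j=-\nabla_xH_j^l,\quad\lambda_j(t_f)=0, \tag{5}$$

and

$$\nabla_{u_i}H_i=0,\qquad \nabla_{u_i}H_j^l=0,\qquad\nabla_{u_j}H_j^l=0. \tag{6}$$

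## 3. The numerical algorithm and its convergence

Take the Nash problem first. Write $z=(x,p_1,\dots,p_N)$, and abbreviate the differential equations (2), (3) as $\dot z=F(z,u,t)$. The residual functional is

$$J(u)=\int_I\ell(z,u,t)\,dt,\qquad \ell=\tfrac12\sum_i|r_i|^2 . \tag{7}$$

With $\psi=(\eta,\delta_1,\dots,\delta_N)$, its Hamiltonian and adjoint system are

$$H=\ell+\psi\cdot F=\ell+\eta\cdot f-\sum_i\delta_i\cdot\nabla_xH_i, \tag{8}$$

$$\dot\psi=-\nabla_zH,\qquad \delta_i(t_0)=0,\qquad \eta(t_f)=-\sum_i\nabla^2K_i(x(t_f))\,\delta_i(t_f). \tag{9}$$

In particular, $\dot\delta_i=f_x\delta_i-f_{u_i}r_i$ does not involve $\eta$, so $x,p,\delta,\eta$ can be computed one after another. Define

$$g(t)=\nabla_uH(z(t),u(t),\psi(t),t). \tag{10}$$

The proof will show that $g=\nabla J(u)$ with respect to the $L_2$ inner product $\langle\cdot,\cdot\rangle$.

Let $\Omega\subset R^m$ be compact and convex, and let $U$ be the set of measurable maps $I\to\Omega$. It contains the class of controls used in [11]. The twenty steps listed there condense to the following four.

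**Algorithm.** Fix $0<\varepsilon<1$ and $u^0\in U$. Given $u^k$, proceed as follows.

*Step 1.* Compute $z$ and $J(u^k)$. Stop if $J(u^k)=0$.

*Step 2 (Holt–Mukundan trial).* Let $\bar u(t)$ minimize $\ell(z(t),\cdot,t)$. If $\bar u$ is admissible, the minimum is zero almost everywhere, and $J(\bar u)\le(1-\varepsilon)J(u^k)$, put $u^{k+1}=\bar u$ and begin the next iteration.

*Step 3.* Otherwise compute $g^k$ from (9), (10). Stop if $g^k=0$.

*Step 4.* Put $u^{k+1}=u^k-\alpha_kg^k$, where $\alpha_k$ minimizes $J(u^k-\alpha g^k)$.

The minimum in Step 4 may be taken over all real $\alpha$ or over $\alpha\ge0$, with $J=+\infty$ wherever it is undefined. We write $g^k$ for the function (10) at $u^k$ even when the algorithm does not compute it.

With $S=R^n\times\Omega\times I$, the hypotheses are:

**(H1$_s$)** The functions $f$, $L_i$ and their derivatives in $(x,u)$ up to order $s$ are continuous on a neighbourhood of $S$ in $R^n\times R^m\times I$, and $K_i\in C^s(R^n)$.

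**(H2)** $|f(x,u,t)|\le M(1+|x|)$ on $S$.

Theorem 1 of [11] is the next statement with $s=3$. The requirement that the iterates be admissible is a standing assumption there too. Smoothness on $S$ is understood in the usual neighbourhood sense because the line search tries controls outside $U$. Remark 1 treats smoothness on $S$ alone.

**THEOREM 1.** *Assume (H1$_2$) and (H2), and suppose that all iterates lie in $U$. If the algorithm stops, then $\nabla J=0$ at the last iterate. Otherwise*

$$\lim_{k\to\infty}\|\nabla J(u^k)\|_2=0 .$$

**Proof.** All $O$ and $o$ estimates below are uniform in $u\in U$ and $t\in I$. Parts (a)–(c) show that $g$ is uniformly bounded and that, for measurable $h$,

$$J(u+h)=J(u)+\langle g,h\rangle+o(\sigma)\qquad\text{as }\sigma:=\|h\|_\infty\to0 . \tag{11}$$

*(a) Bounds.* By (H2) and Gronwall's inequality, $x$ exists on $I$ and is uniformly bounded. Next $p$, $\delta$ and $\eta$, in this order, solve linear equations. In each case the coefficients, the forcing term and the value at one endpoint are continuous functions of $t$, $u$ and the variables already bounded. Hence $z$, $\psi$ and $g$ are uniformly bounded.

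By compactness there is $\rho>0$ such that changing each of $x(t),p(t),u(t)$ by at most $\rho$ keeps $(z(t),u(t),t)$ in a fixed compact set on which $F$, $\ell$ and their first derivatives in $(z,u)$ are continuous. On that set these derivatives are bounded and uniformly continuous.

*(b) The trajectory moves by $O(\sigma)$.* Let $\Delta$ denote the increment caused by replacing $u$ with $u+h$. As long as the increments are at most $\rho$, the mean value theorem gives, with a fixed constant $C$,

$$|\Delta\dot x|\le C(|\Delta x|+\sigma),\qquad |\Delta\dot p|\le C(|\Delta p|+|\Delta x|+\sigma).$$

Moreover $\Delta x(t_0)=0$ and $|\Delta p(t_f)|\le C|\Delta x(t_f)|$. Gronwall's inequality, applied forward to $\Delta x$ and then backward to $\Delta p$, yields

$$\Delta z=O(\sigma). \tag{12}$$

For small $\sigma$ the increments therefore never reach $\rho$. Thus the perturbed trajectory exists on all of $I$ and satisfies (12) there.

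*(c) The increment formula.* Keep the adjoint $\psi$ of the unperturbed control fixed, and put

$$\Delta H=H(z+\Delta z,u+h,\psi,t)-H(z,u,\psi,t).$$

By (8), $\Delta\ell=\Delta H-\psi\cdot\Delta\dot z$. Integrate by parts and use (9), (10):

$$J(u+h)-J(u)-\langle g,h\rangle=\int_I\big(\Delta H-\nabla_zH\cdot\Delta z-\nabla_uH\cdot h\big)\,dt-\big[\psi\cdot\Delta z\big]_{t_0}^{t_f}.$$

The boundary term vanishes at $t_0$, where $\Delta x=0$ and $\delta_i=0$. By (3) and (9), its value at $t_f$ is

$$\sum_i\delta_i\cdot\big(\nabla K_i(x+\Delta x)-\nabla K_i(x)-\nabla^2K_i(x)\Delta x\big).$$

The integrand and the expressions in parentheses in this sum are first-order Taylor remainders, of $H$ and of $\nabla K_i$ respectively. The increments are $O(\sigma)$, $\psi$ is bounded, and the derivatives involved are uniformly continuous on the relevant compact sets. All these remainders are therefore $o(\sigma)$. This proves (11), and with it $g=\nabla J(u)$.

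*(d) Convergence.* Since $g$ is uniformly bounded, taking $h=-\alpha g$ in (11) gives

$$J(u)-J(u-\alpha g)=\alpha\|g\|_2^2+o(\alpha)\qquad\text{as }\alpha\downarrow0. \tag{13}$$

A stop in Step 3 means $g=0$. At a stop in Step 1 the left side of (13) is nonpositive, because $J\ge0$, so again $g=0$.

Suppose the algorithm never stops. The decrements $d_k=J(u^k)-J(u^{k+1})$ are nonnegative and their sum is at most $J(u^0)$, so $d_k\to0$. For every $k$ and every small $\alpha>0$,

$$J(u^k)-J(u^k-\alpha g^k)\le d_k/\varepsilon . \tag{14}$$

Indeed, if Step 2 is accepted, the left side is at most $J(u^k)\le d_k/\varepsilon$. If Step 4 is used, it is at most $d_k$.

Fix $\alpha$ and let $k\to\infty$ in (13) and (14). This gives $\limsup_k\|g^k\|_2^2\le o(\alpha)/\alpha$. Now let $\alpha\downarrow0$. ∎

**Remark 1 (smoothness on $S$ alone).** Suppose the derivatives are only known to be continuous on $S$. Interpret Step 4 as producing an $\alpha_k>0$ that is minimizing on $[0,\alpha_k]$ and stationary, that is, $\langle g^{k+1},g^k\rangle=0$. The theorem still holds.

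Since $\Omega$ is convex, the proof of (11) works whenever $u,u+h\in U$. Fix a small $\alpha$. At a gradient step with $\alpha_k\ge\alpha$, (13) and (14) hold as before. If $\alpha_k<\alpha$, expansion at $u^k$ and at $u^{k+1}$ gives

$$\alpha_k\|g^k\|_2^2+o(\alpha_k)=d_k=o(\alpha_k),$$

so $\|g^k\|_2^2$ is bounded by a quantity tending to zero with $\alpha$. For Steps 1 and 2 use $\|g\|_2^2\le CJ(u)$. This holds because (9) and (10) determine $\delta,\eta,g$ linearly from the residuals $r_i$, with bounded coefficients.

**Remark 2 (Armijo's rule).** The theorem also holds if $\alpha_k$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $J(u^k)-J(u^k-\alpha g^k)\ge\frac12\alpha\|g^k\|_2^2$. Given $\theta>0$, (13) provides a fixed $a$ in this set that passes the test whenever $\|g^k\|_2\ge\theta$. For such $k$, either kind of step gives $d_k\ge\varepsilon a\theta^2/2$, which can happen only finitely often.

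Theorem 2 of [11] asserts more when $f$ and $\nabla_xL_i$ are linear in $(x,u)$ and $|\nabla_{u_i}L_i|^2$ is convex in $x$ and strictly convex in $u$. It says that the iterates converge to a unique minimizer of $J$, and that a positive value of $J$ at the limit excludes a Nash solution. These hypotheses do not imply the uniform convexity of $J$ used in its proof, and the assertion itself fails.

**Example.** Take $N=1$, a case included in [11], and

$$I=[0,1],\qquad \dot x=u,\qquad x(0)=0,\qquad L=u^2/2,\qquad \Omega=[-3,3].$$

The hypotheses just listed hold for every smooth $K$. With $c=\int_Iu\,dt$ one finds

$$r=u+K'(c),\qquad g=r+K''(c)\int_Ir\,dt .$$

(i) If $K(x)=-x^2/2$, every constant control has $J=0$. The minimizer is thus not unique, even for a linear-quadratic problem.

(ii) Let $K(x)=x^4/4-2x^2+3x$ and $u^0\equiv1$. Then $J(u^0)=1/2$. The trial control $\bar u\equiv0$ has $J=9/2$ and is rejected. Since $K''(1)=-1$, we have $g^0=0$, and the algorithm stops with $J>0$. However, $J_1(u)\ge c^2/2+K(c)$, with equality for constant controls. The right side is minimized at the only real root $c^*\in(-3,-2)$ of $c^3-3c+3$. Hence $u\equiv c^*$ is an interior solution, and $J$ vanishes there.

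The conclusion is restored when convexity is imposed on $J$ itself. Call a convex $J$ *uniformly convex* on $U$ if

$$J\Big(\frac{u+v}2\Big)\le\frac{J(u)+J(v)}2-\varphi(\|u-v\|_2)\qquad(u,v\in U)$$

for a nondecreasing $\varphi\ge0$ that is positive at positive arguments. A finite sequence of iterates is continued by repeating its last term.

**THEOREM 2.** *Under the assumptions of Theorem 1, if $J$ is convex on $U$, then $J(u^k)\to\inf_UJ$. If $J$ is uniformly convex on $U$, then $u^k$ converges in $L_2$ to the unique minimizer of $J$ in $U$.*

**Proof.** Convexity and (11) give $J(u)-J(v)\le\langle\nabla J(u),u-v\rangle$ for $u,v\in U$. Since $U$ is bounded in $L_2$, Theorem 1 yields the first claim.

Under uniform convexity,

$$\varphi(\|u^k-u^l\|_2)\le\tfrac12\big(J(u^k)+J(u^l)\big)-\inf_UJ\to0 .$$

As $U$ is closed in $L_2$, the iterates converge to some $u^*\in U$. Then $J(u^*)\le J(u^k)+\langle\nabla J(u^*),u^*-u^k\rangle\to\inf_UJ$. Uniqueness follows from the midpoint inequality. ∎

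In a linear-quadratic game the residuals are affine in $u$, so $J$ is convex. Provided the iterates stay in $U$, a positive limit of $J(u^k)$ then does show that no control in $U$ satisfies (2)–(4).

Finally, consider the Stackelberg problem with $K_i=0$. The control is now $(u,\beta)$, and $U$ consists of the measurable maps into $\Omega\times\Omega_\beta$, where $\Omega_\beta$ is compact and convex. The state is $z=(x,p,\gamma,\lambda)$, and $\ell$ is half the sum of the squared norms of the left sides of (6). Again $H=\ell+\psi\cdot F$ and $\dot\psi=-\nabla_zH$. Each block of $\psi$ vanishes at the endpoint opposite to the one where the corresponding block of $z$ is prescribed. The algorithm is otherwise unchanged. The analogue of Theorem 1 is stated in [11, Theorem 3] with fourth derivatives of $f$ and $L_i$.

**THEOREM 3.** *Assume $K_i=0$, (H1$_3$) and (H2), and suppose that all iterates $(u^k,\beta^k)$ lie in $U$. Then Theorems 1 and 2 above hold for the Stackelberg problem.*

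**Proof.** The functions $F$ and $\ell$ contain derivatives of $f$ and $L_i$ of order at most two, so they have continuous first derivatives in $(z,u,\beta)$.

In the order $x,p,\gamma,\lambda$, the equation for each block involves only the control, that block and the preceding ones. Apart from the equation for $x$, it is linear in its own block. The adjoint system is therefore linear and triangular in the reverse order. Parts (a) and (b) apply block by block, with Gronwall's inequality started at the endpoint where the block is prescribed.

In part (c), $\psi\cdot\Delta z$ vanishes at both endpoints, so (11) follows. Part (d) and the proof of Theorem 2 are unchanged. ∎

## 4. Conclusion

Tołwiński's stationarity theorem follows from the uniform expansion (11) and the comparison (14). The Lipschitz estimate omitted from the original proof is unnecessary, and dispensing with it saves one derivative of the data. The argument uses nothing about the Holt–Mukundan trial except admissibility and its acceptance test, so any other trial control may be substituted. Stationarity of $J$ alone does not yield an equilibrium, as the example shows.
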